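# Restarts and Global Optimality in k-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether Lloyd's heuristic reaches an optimum clustering of typical data when it may be restarted without limit. Small hand-made datasets are known on which every initialization at data points fails. We prove that the same happens, with probability tending to one, when $n$ standard Gaussian points of any fixed dimension $d\ge4$ are split into two clusters. In particular, no number of restarts of k-means++ suffices. We also determine the loss: over all $\binom n2$ initializations, the least number of misplaced points is $n^{(d-3)/(d-1)+o(1)}$, and the least excess cost is $n^{(d-7)/(2d-2)+o(1)}$. For initial centroids drawn from the unit ball independently of the data, we find the exponents of the tradeoff between restarts and accuracy, and show that exact optimality needs at least $n^{d-1-o(1)}$ restarts. On the line, in contrast, some pair of data points succeeds with probability tending to one.

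*Keywords:* clustering, Lloyd's heuristic, restarts, sign vectors, empirical processes

## 1. Introduction

Let $S=(p_1,\dots,p_n)$ be a list of points of $\mathbb R^d$, where $d$ is fixed. The k-means problem with two clusters asks for a pair of centroids $q=(q_+,q_-)$ that minimizes

$$F(q)=\sum_{i=1}^n\min\{\|p_i-q_+\|^2,\ \|p_i-q_-\|^2\}.$$

In practice one uses Lloyd's heuristic [1], which alternately assigns each point to its nearest centroid and moves each centroid to the mean of its points. The heuristic is restarted several times and the best result is kept. The initial centroids are usually data points, chosen uniformly or by k-means++ [2].

Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [3] computed exact optima by enumerating sign vectors, and proposed using them to measure what heuristics lose. Their conclusion makes two contrasting observations. On a certain set of six points, no initialization at data points reaches the optimum. In their experiments, however, errors became rarer as restarts were added, and disappeared at 1000 restarts. Which of the two describes large, typical data? If every pair of data points is tried, is the optimum found?

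For Gaussian data the answer is yes when $d=1$ and no when $d\ge4$. We show that the optimal separating direction is surrounded, at many scales, by barriers that the heuristic cannot cross in either direction. A run therefore ends, on a logarithmic scale, as far from the optimum as it was after its first few steps. The $\binom n2$ initializations come only within about $n^{-2/(d-1)}$ of the optimal direction, whereas the optimal partition requires an accuracy of about $1/n$.

The main result is Theorem 3, and Table 1 collects the exponents. Earlier work is discussed after the notation, at the end of Section 2.

## 2. Preliminaries and Related Work

From now on the $p_i$ are independent with the standard Gaussian law $\gamma$. Their empirical measure is $\gamma_n$ and their mean is $\bar p$. We write $\varphi$ and $\Phi$ for the one-dimensional normal density and distribution function, and put $Q(b)=1-\Phi(|b|)$.

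"Whp" means with probability tending to one as $n\to\infty$, and $n$ is always large. The letters $C$ and $\kappa$ denote large and small positive constants, and $\ell$ denotes $(\log n)^C$. They may change from line to line and depend on $d$ and on parameters declared fixed. The statement $X=n^{a+o(1)}$ means that $n^{a-\varepsilon}\le X\le n^{a+\varepsilon}$ whp for each fixed $\varepsilon>0$.

**Definition 1.** A *split* is a pair $\theta=(u,b)$, with a unit vector $u$ as *direction* and a real $b$ as *offset*. Put $\sigma_\theta(x)=1$ if $u\cdot x\ge b$, and $\sigma_\theta(x)=-1$ otherwise. The *bisector* of $q$ is the split

$$u=\frac{q_+-q_-}{\|q_+-q_-\|},\qquad b=u\cdot\frac{q_++q_-}{2}.$$

If both sides of $\theta$ contain data points, $c(\theta)=(c_+,c_-)$ is the pair of their means and $L(\theta)$ is the bisector of $c(\theta)$. A *run* is a sequence $\theta_t=(u_t,b_t)$ that starts at such a split and satisfies $\theta_{t+1}=L(\theta_t)$.

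Neither side ever becomes empty, because each mean lies strictly on its own side of the next bisector. Every run ends at a fixed point of $L$, its *output*.

**Fact 1.** *Almost surely, $F$ has a unique minimizer up to exchanging the centroids, and no data point lies on the bisector of the means of a bipartition of $S$.*

Indeed, each exception makes a nonzero polynomial in the data vanish. Since there are no ties after the first step, we may exchange the labels throughout a run.

Let $c^*$ be the minimizer and $\theta^*=(u^*,b^*)$ its bisector, labelled so that the first nonzero coordinate of $u^*$ is positive. Then $\theta^*$ is a fixed point. Put

$$\rho(\theta)=\min\{\|u-u^*\|,\|u+u^*\|\}.$$

For a fixed point $\theta$, let $\mathrm{gap}(\theta)=F(c(\theta))-F(c^*)$. Let $\mathrm{err}(\theta)$ be the number of data points that $\theta$ and $\theta^*$ classify differently, under the better matching of labels.

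Replacing $\gamma_n$ by $\gamma$ in Definition 1 gives maps $c^\gamma$ and $L^\gamma$.

**Fact 2.** *Let $h=\varphi/(1-\Phi)$ and $g(b)=(h(b)-h(-b))/2$. Then*

$$c^\gamma(u,b)=(h(b)u,\,-h(-b)u),\qquad L^\gamma(u,b)=(u,g(b)).$$

*Moreover, $g(0)=0$ and $0<g'\le\lambda$ for a constant $\lambda<1$.*

The formulas follow by integration. The last claim holds because $0<h'<1$ and $h'(b)\to0$ as $b\to-\infty$. Note that the two population means are always at distance at least $h(0)>0.79$, and at distance $2h(0)>1$ when $b=0$.

We use three standard inequalities: relative Vapnik–Chervonenkis (VC) deviations [4], a maximal inequality [5, Theorem 2.14.1], and Talagrand's inequality [6].

**Fact 3.** *Let $\mu_N$ be the empirical measure of $N\le n$ independent points of law $\mu$.*

1. *Fix $A>0$ and a class of sets of bounded VC dimension. With probability at least $1-n^{-A}$, all its members satisfy*
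$$|\mu_N(H)-\mu(H)|\le C\Big(\sqrt{\mu(H)\log n/N}+\log n/N\Big).\tag{1}$$
2. *If a class of functions has subgraphs of bounded VC dimension and envelope $f_0$, then $\mathbb E\sup_f|\int f\,d(\mu_N-\mu)|\le C\|f_0\|_{L^2(\mu)}/\sqrt N$.*
3. *If $|f|\le1$ and $N\int f^2d\mu\le V$ throughout a class, then $Z=\sup_fN\int f\,d(\mu_N-\mu)$ satisfies $\Pr(Z>2\mathbb EZ+C\sqrt{Vx}+Cx)\le e^{-x}$ for all $x>0$.*

All our classes are semialgebraic, so the usual measurability conditions hold.

**Definition 2.** A sample is *regular* if it has the properties in Fact 1, all $\|p_i\|\le\sqrt{3\log n}$, and $\gamma_n$ satisfies (1) for every Boolean combination of three halfspaces.

The sample is regular whp.

Exact algorithms that enumerate Voronoi partitions go back to Inaba, Katoh and Imai [7] and were refined in [3]. Besides the example in [3], Hansen et al. [8] gave worst-case examples against a heuristic that tries every data point as a new centroid.

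On random data, Lu and Zhou [9] proved recovery guarantees for separated mixtures. Awasthi et al. [10] exhibited mixtures on which random seeds are likely to fall in the wrong groups. That obstruction does not exclude good seeds.

Closest to our result are the papers of Silva-Sánchez and Lederman [11] and Lederman et al. [12]. They show that, for a very noisy Gaussian mixture, essentially every partition is a fixed point. This requires the dimension to grow with $n$; the regime stated in [12] is $d\gtrsim n^3$. To our knowledge, failure of all initializations at data points was not known for a fixed Gaussian distribution, nor was the size of the resulting loss.

Three ideas are borrowed. Shrinking points of a cluster towards their mean preserves optimality, which is a form of the centric consistency of Kłopotek and Kłopotek [13]. Proposition 1 obtains a lower bound from a statistically undetectable perturbation, in the spirit of Chatterjee [14]. The count in Proposition 2 is the multi-valued map principle, used for instance in [15].

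## 3. Approaching the Optimal Clustering

### 3.1. Following a Run

This subsection is deterministic. Write $\mathrm{dev}_S(\theta)=(c(\theta)-c^\gamma(\theta),\,L(\theta)-L^\gamma(\theta))$.

**Lemma 1.** *Fix $\delta>0$. Let $S,S'$ be regular samples that differ in at most $m$ points, where $m\ge1$. Let $B\ge1$ satisfy $nQ(B)\ge mn^\delta$. With $\zeta=\ell m/(nQ(B))$, all splits with $|b|,|b'|\le B$ satisfy*

$$\|\mathrm{dev}_S(\theta)\|\le\sqrt\zeta,\qquad\|\mathrm{dev}_S(\theta)-\mathrm{dev}_{S'}(\theta')\|\le\sqrt{\zeta\|\theta-\theta'\|}+\zeta.$$

*Proof.* Write each coordinate of $x$, truncated at $\log n$, as a signed integral of indicators of halfspaces. For every Boolean combination $H$ of two halfspaces, regularity gives

$$\Big\|\int_H(x,1)\,d(\gamma_n-\gamma)\Big\|\le\ell\Big(\sqrt{\gamma(H)/n}+1/n\Big).\tag{2}$$

Let $(\xi_\pm,\xi'_\pm)$ be this integral over the side $H_\pm$ of $\theta$, divided by $\gamma(H_\pm)$. Collect these quantities in a vector $\xi=\xi_S(\theta)$. Then $\|\xi\|\le\ell/\sqrt{nQ(B)}$ and

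$$c_\pm=(c^\gamma_\pm+\xi_\pm)/(1+\xi'_\pm).$$

By Fact 2 and $B\le\sqrt{2\log n}$, we can write $\mathrm{dev}_S(\theta)=\Xi(\theta,\xi)$, where $\Xi(\theta,0)=0$ and both $\partial_\xi\Xi$ and $\partial_\theta\partial_\xi\Xi$ are bounded by $\ell$. This proves the first bound. It also proves the second when $\Delta=\|\theta-\theta'\|\ge1/\log n$.

For smaller $\Delta$, the numbers $Q(b)$ and $Q(b')$ are comparable. Rotating and then translating the hyperplane shows that the two splits disagree on a set of Gaussian measure at most $C\varphi(b)\Delta\le\ell Q(b)\Delta$. Applying (2) to that set gives

$$\|\xi_S(\theta)-\xi_{S'}(\theta')\|\le\ell\sqrt{\Delta/(nQ(B))}+\ell m/(nQ(B)).$$

The two values of $\Xi$ differ by at most $\ell\|\xi_S(\theta)-\xi_{S'}(\theta')\|+\ell\Delta\|\xi_S(\theta)\|$, as required. □

Put $T=\lceil\log^2n\rceil$. During the first $T$ steps the offset settles down, while differences of directions are almost preserved.

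**Lemma 2.** *Fix $\delta>0$ and $\tau\in(0,1]$. Runs on regular samples have the following properties.*

1. *$\|u_T-u_1\|\le n^{-1/4}$. If $|b_0|\le1$, then $\|u_T-u_0\|\le\ell/\sqrt n$.*
2. *For $t\ge T$ we have $|b_t|\le\ell/\sqrt n$, and both $|b_t-b^*|$ and $\|u_{t+1}-u_t\|$ are at most $\tau\|u_t-u^*\|+\ell/n$.*
3. *Consider two runs, on samples that differ in at most four points, with $b_0=b_0'$ and $Q(b_0)\ge n^{\delta-1}$. Then*
$$\|(u_T-u_T')-(u_0-u_0')\|\le\frac{\|u_0-u_0'\|}{\log n}+\frac{\ell}{nQ(b_0)}.$$

*Proof.* In Lemma 1 the range $|b|\le B$ is invariant under $L$, since $\lambda B+\sqrt\zeta\le B$. Within it, each step moves the direction by at most $\sqrt\zeta$.

By (2), the side of $\theta_0$ of larger Gaussian measure has an empirical mean of norm at most $h(0)+o(1)<1$. Hence $|b_1|\le B=(1+\sqrt{3\log n})/2$, and $Q(B)=n^{-3/8-o(1)}$. Lemma 1, with this $B$ and then with $B=1$, proves item 1.

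From time $T/2$ onwards we have $|b_t|\le1$, so we may take $\zeta=\ell/n$. The recursion $|b_{t+1}|\le\lambda|b_t|+\sqrt\zeta$ gives the first claim of item 2. This claim applies to the constant run $\theta^*$ too.

Let $x_t=|b_t-b^*|$ and $y_t=\|u_t-u^*\|$. Comparing $L(\theta_t)$ with $L(\theta^*)=\theta^*$ by Lemma 1 gives

$$x_{t+1}\le\lambda x_t+z_t,\qquad\|u_{t+1}-u_t\|\le z_t,\qquad z_t=\tfrac{\tau(1-\lambda)}4(x_t+y_t)+C\zeta.$$

Consequently,

$$x_{t+1}-\tau y_{t+1}\le\tfrac{1+\lambda}2(x_t-\tau y_t)+C\zeta.$$

Thus $x_t\le\tau y_t+C\zeta$ for $t\ge T$, and then also $z_t\le\tau y_t+C\zeta$.

For item 3, take $B=\max\{1,|b_0|\}$ and $\Delta_t=\|\theta_t-\theta_t'\|$. Since $L^\gamma$ is 1-Lipschitz, Lemma 1 gives $\sqrt{\Delta_{t+1}}\le\sqrt{\Delta_t}+\sqrt\zeta$. Since $L^\gamma$ preserves directions, the quantity to be bounded is at most

$$\sum_{t<T}\big(\sqrt{\zeta\Delta_t}+\zeta\big)\le T\sqrt{\zeta\Delta_0}+2T^2\zeta\le\Delta_0/\log n+\ell\zeta.\qquad\square$$

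From here until Section 4.3 we assume $d\ge2$.

**Lemma 3.** *Fix $\alpha\in(0,1)$ and put $r=n^{-\alpha}$. Let $\theta$ be a fixed point for a regular sample. If $\rho(\theta)\ge r$, then $\mathrm{err}(\theta)\ge\kappa nr$. If $\rho(\theta)\le r$, then $\mathrm{err}(\theta)\le Cnr$ and $\mathrm{gap}(\theta)\le\ell\sqrt n\,r^{3/2}$.*

*Proof.* Choose the labels so that the angle $\vartheta$ between $u$ and $u^*$ is at most $\pi/2$. The splits $(u,b^*)$ and $\theta^*$ disagree on a double wedge whose edge passes within $o(1)$ of the origin. Its Gaussian measure is $(1+o(1))\vartheta/\pi$. Replacing $b^*$ by $b$ changes this measure by at most $|b-b^*|$. Lemma 2(2), with $\tau$ small, and regularity now give both bounds on err.

Suppose that $\rho(\theta)\le r$, and put $\xi=\ell\sqrt{r/n}$. Lemma 1, applied to the two fixed points, gives $|b-b^*|\le\xi$. Let $O_s$, for $0\le s\le1$, rotate $u^*$ to $u$ at constant speed $\vartheta$. The bisector of $O_sc^*$ is $\theta^s=(O_su^*,b^*)$, and $c^\gamma(\theta^s)=O_sc^\gamma(\theta^*)$. Hence Lemma 1 gives

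$$\|c(\theta^s)-O_sc^*\|\le C\xi,\qquad\|c(\theta)-c(\theta^1)\|\le C\xi.$$

Wherever the Lipschitz function $s\mapsto F(O_sc^*)$ is differentiable, its derivative can be computed with the partition of $\theta^s$ held fixed. By the first estimate, this derivative is at most $Cn\xi r$. By the second, using the centroids $c(\theta)$ with the partition of $\theta^1$ costs at most $F(O_1c^*)+Cn\xi^2$. Therefore $\mathrm{gap}(\theta)\le Cn\xi r+Cn\xi^2\le\ell\sqrt n\,r^{3/2}$. □

### 3.2. Perturbing the Data without Moving the Optimum

The optimum depends on the whole sample, which makes its neighbourhood hard to study directly. We use a perturbation that leaves the optimum exactly where it is.

Fix an $n^{-2}$-dense net $\mathcal N$, of size at most $n^C$, among the splits with $|b|\le1$. Let $\theta^\circ=(u^\circ,b^\circ)$ be the net point nearest to $\theta^*$, with a fixed rule for ties. For each net point, fix an orthonormal basis $e_1,\dots,e_{d-1}$ of the orthogonal complement of $u^\circ$. We describe a point $x$ by

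$$y=(e_1\cdot x,\dots,e_{d-1}\cdot x),\qquad a=u^\circ\cdot x-b^\circ.$$

**Definition 3.** Fix $J\ge4$ and $\eta\in(0,1]$. Let $1/n\le r=o(1)$ and $\|y^\circ\|\le1$. Put

$$z(x)=\big((y-y^\circ)/\eta,\ a/r-2\big).$$

The *cloud* with parameters $(r,y^\circ,\eta)$ is formed by selecting each data point $p$ of the ellipsoid $\|z\|<1$, independently, with probability $\kappa_0(1-\|z(p)\|^2)^J/\varphi_d(p)$. Here $\varphi_d$ is the density of $\gamma$, and $\kappa_0$ is its minimum on the ball of radius 3.

We may form several clouds if their ellipsoids are disjoint. Membership in the clouds is regarded as part of the random outcome.

If the net point is prescribed in advance, the size $N$ of a cloud is binomial with mean proportional to $nr$. Given all memberships, the vectors $z$ of the selected points are then independent, with density $f$ proportional to $(1-\|z\|^2)_+^J$. By a union bound, any property that fails with probability $o(1/|\mathcal N|)$ at each prescribed net point holds whp at the actual one.

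To *contract* a cloud by $s\in(0,1/2]$ is to move each of its points a fraction $s$ of the way to the mean of the cloud, keeping all memberships. Call this operation $\Psi$.

**Lemma 4.** *Consider outcomes with a unique optimum, $|b^*|\le1$ and a nonempty cloud.*

1. *Contraction preserves the unique optimum $c^*$. For a pair $q$ with bisector $(u,b)$, it increases $F(q)-F(c^*)$ by at least*
$$2s\|q_+-q_-\|\min\Big\{\sum(u\cdot p-b)_+,\ \sum(b-u\cdot p)_+\Big\},$$
*where the sums run over the cloud.*
2. *For every event $E$ of such outcomes, $\Pr(\Psi E)=\mathbb E[\Lambda\mathbf 1_E]$, where*
$$\log\Lambda\ge-C(s\sqrt N+s^2N)R.$$
*The variable $R$ depends only on the vectors $z$ of the cloud. At a prescribed net point, given the memberships, $\mathbb ER^{J/2}\le C$.*

*Proof.* A point $x$ contributes to $F(q)$ the amount

$$\|x\|^2+(\text{an affine function of }x)-\|q_+-q_-\|\,|u\cdot x-b|.$$

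The first term cancels in $F(q)-F(c^*)$, and contraction preserves sums of affine functions. For $c^*$ the last term is also affine on the ellipsoid, which lies on one side of $\theta^*$. For $q$, convexity shows that $\sum|u\cdot p-b|$ decreases by at least

$$s\Big(\sum|u\cdot p-b|-\Big|\sum(u\cdot p-b)\Big|\Big).$$

This is the stated bound. If $q_+=q_-$, the difference $F(q)-F(c^*)$ does not change. So no such difference decreases, and item 1 follows.

In particular, $\Psi$ preserves $\theta^\circ$. For each value of $\theta^\circ$ and of the memberships, it is an invertible linear map with determinant $(1-s)^{d(N-1)}$. In the joint density of points and memberships, a selected point contributes the factor $\kappa_0\omega_i^J$, where $\omega_i=1-\|z_i\|^2$. With $\bar z$ the mean of the $z_i$, the change of variables therefore holds with

$$\Lambda=(1-s)^{d(N-1)}\prod_i(1+\xi_i)^J,\qquad\xi_i=\frac{2s\,z_i\cdot(z_i-\bar z)-s^2\|z_i-\bar z\|^2}{\omega_i}.$$

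Concavity of $1-\|z\|^2$ gives $\xi_i\ge-s$, and clearly $|\xi_i|\le6s/\omega_i$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, the bound on $\Lambda$ holds with

$$R=1+\frac1{\sqrt N}\Big|\sum_i\Big(\frac{2J\|z_i\|^2}{\omega_i}-d\Big)\Big|+\frac1{\sqrt N}\Big\|\sum_i\frac{z_i}{\omega_i}\Big\|+\frac1N\sum_i\omega_i^{-2}.$$

The first sum is centred because $\int z\cdot\nabla f=-d$, and the second is centred by symmetry. As $\mathbb E\omega_i^{-J}<\infty$, the Marcinkiewicz–Zygmund and Jensen inequalities bound $\mathbb ER^{J/2}$. □

Our first application shows that the optimum has no close competitors far away. Call $q$ *$r$-distant* if $\|q_+-q_-\|\ge1$ and its bisector satisfies

$$u\cdot u^*\ge0,\qquad\|u-u^*\|\ge r,\qquad|b-b^*|\le\|u-u^*\|/10.$$

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\delta>0$, and put $r=n^{-\alpha}$. Whp every $r$-distant pair satisfies*

$$F(q)-F(c^*)\ge n^{-\delta}\sqrt{nr}\,\|u-u^*\|.\tag{3}$$

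*Proof.* Contract the cloud $(r/\log n,0,1)$ by $s=n^{-\delta/2}(nr)^{-1/2}$. Let $E$ be the event that:

- the sample is regular;
- $N$ is within a factor 2 of its mean, and $R\le n^{\delta/4}$;
- every halfspace $e\cdot z\ge1/2$, with $\|e\|=1$, contains at least $\kappa N$ points of the cloud.

If $J$ is large enough, Lemma 4(2), Fact 3(1) and a union bound over $\mathcal N$ show that $E$ holds whp. On $E$ we have $\Lambda\ge1-o(1)$. Hence $\Psi E$ also holds whp, and it suffices to prove (3) there.

Take an outcome in $E$ and an $r$-distant pair, and put $\rho=\|u-u^*\|$. Let $u'=(e_k\cdot u)_{k<d}$, so that $\|u'\|\ge(1-o(1))\rho/\sqrt2$. On the ellipsoid,

$$u\cdot x-b=u'\cdot y+\big[(a+b^\circ)\,u\cdot u^\circ-b\big].$$

Since $a=o(\rho)$ and $b^\circ=o(1)$, the bracket has absolute value at most $\rho/10+o(\rho)$. Thus $\kappa N$ points of the cloud have $u\cdot p-b\ge\rho/5$, and $\kappa N$ have $u\cdot p-b\le-\rho/5$.

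Contraction therefore increases the nonnegative number $F(q)-F(c^*)$ by at least $\kappa sN\rho\ge n^{-\delta}\sqrt{nr}\,\rho$. It does not change which pairs are $r$-distant. □

**Corollary 1.** *Fix $\alpha\in(0,1)$ and put $r=n^{-\alpha}$. There is a set $\mathcal G(r)$ of regular samples, of probability $1-o(1)$, with the following property. If two of its members differ in at most $(nr)^{1/4}$ points, their optimal directions are within $r$ of each other, up to sign.*

*Proof.* Take the regular samples that satisfy (3) with $n^\delta=(nr)^{1/8}$. Let $S,S'$ be two of them that differ in at most $m=(nr)^{1/4}$ points. Label the optimum $c'$ of $S'$ so that its bisector $(u',b')$ has $u'\cdot u^*\ge0$, and suppose that $\rho=\|u'-u^*\|\ge r$.

Apply Lemma 1 to the two fixed points, with $\zeta=\ell m/n=o(r)$. It gives $|b'-b^*|=o(\rho)$ and $\|c'-c^*\|\le C\rho$. Also $\|c'_+-c'_-\|=2h(0)+o(1)$, so $c'$ is $r$-distant. Optimality of $c'$ for $S'$ yields

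$$F_S(c')-F_S(c^*)\le(F_S-F_{S'})(c')-(F_S-F_{S'})(c^*)\le\ell m\rho.$$

This contradicts the lower bound $(nr)^{3/8}\rho$ in (3). □

### 3.3. Enclosing the Optimum

Describe a split with $u\cdot u^\circ>0$ by

$$v_k=\frac{u\cdot e_k}{u\cdot u^\circ}\quad(1\le k<d),\qquad w=\frac b{u\cdot u^\circ}-b^\circ.$$

Its positive side is $a+v\cdot y\ge w$. Define the *drift*

$$D_k(\theta)=\sum_i\sigma_\theta(p_i)\,(p_i-\bar p)\cdot(e_k-v_ku^\circ).$$

The vector $\sum_i\sigma_\theta(p_i)(p_i-\bar p)$ is a positive multiple of $c_+-c_-$. Hence, as long as both directions have positive product with $u^\circ$, a step of the heuristic changes $v_k$ with the sign of $D_k$.

Let $\eta$ be a small constant, chosen below, and put $\mathcal B(r)=\{\theta:\|v\|_\infty\le3r,\ |w|\le\eta r\}$.

**Definition 4.** The sample has a *barrier at scale $r$* if, for all $\theta\in\mathcal B(r)$ and all $k$:

- $v_kD_k(\theta)<0$ whenever $1.2r\le|v_k|\le1.8r$;
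- $v_kD_k(\theta)>0$ whenever $2.2r\le|v_k|\le2.8r$.

Fix $0<\alpha<\alpha'<1$. Let $r_j=4^jn^{-\alpha'}$, for $1\le j\le M$, be the scales of this form not exceeding $n^{-\alpha}$. Thus $M$ is of order $\log n$. We show that the drift is small at most scales, and that a contraction can then impose the signs we want.

**Lemma 5.** *There is a constant $K_0$, independent of $\eta$, such that whp at least $3M/4$ indices $j$ satisfy $\max_k\sup_{\mathcal B(r_j)}|D_k|\le K_0\sqrt{nr_j}$.*

*Proof.* First prescribe the net point. A split in $\mathcal B(r_j)$ agrees with $\theta^\circ$ outside

$$W_j=\{x:|a|\le3r_j(1+\|y\|_1)\},$$

and $\int_{W_j}\|x\|^2d\gamma\le Cr_j$. With $W_0=\emptyset$, put

$$Y_j=\sqrt{n/r_j}\ \sup_{\theta,\ \|e\|=1}\int_{(W_j\setminus W_{j-1})\cap\{\|x\|\le\log n\}}(\sigma_\theta-\sigma_{\theta^\circ})\,e\cdot x\ d(\gamma_n-\gamma).$$

Fact 3(2) gives $\mathbb EY_j\le C$. The domains of integration are disjoint, so $\sum_jY_j$ is a supremum as in Fact 3(3), with $V=CM$. Taking $x=C\log n$ there shows that whp $\sum_jY_j\le CM$ at every net point.

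Now take the actual net point and a regular sample. Let $G(\theta)=\sum_i\sigma_\theta(p_i)p_i-2n\varphi(b)u$. Then

$$\sup_{\mathcal B(r_j)}\|G(\theta)-G(\theta^\circ)\|\le\sqrt{nr_j}\sum_{i\le j}2^{i-j}Y_i+o(1).$$

The inner sums add up to at most $CM$ over all $j$. The left side is therefore at most $C\sqrt{nr_j}$ for $3M/4$ indices.

On $\mathcal B(r_j)$, estimate (2) and $|b^\circ|\le\ell/\sqrt n$ give

$$\|G\|\le\ell\sqrt n,\qquad\|\bar p\|\le\ell/\sqrt n,\qquad\Big|\sum_i\sigma_\theta(p_i)\Big|\le Cnr_j+\ell\sqrt n.$$

Since $e_k-v_ku^\circ$ is orthogonal to $u$, it follows that $D_k(\theta)=G(\theta)\cdot e_k+o(\sqrt{nr_j})$. Subtract the same identity at $\theta^*\in\mathcal B(r_j)$, where $D_k=0$. □

Take $J=4$. At each scale $r_j$, form the $2(d-1)$ clouds $(r_j,y^\circ,\eta)$ in which $y^\circ$ is plus or minus a coordinate vector of $\mathbb R^{d-1}$. For $\eta<1/2$ all the ellipsoids are disjoint. Let $\Psi_j$ contract each cloud of scale $r_j$ by $s_j=K/\sqrt{nr_j}$.

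**Lemma 6.** *The constants $\eta$ and $K$ can be chosen so that whp the following holds. For every index $j$ satisfying the bound of Lemma 5, applying $\Psi_j$ produces a barrier at scale $r_j$.*

*Proof.* Let $N_j=\kappa_\eta nr_j$ be the mean size of a cloud at a prescribed net point. By a union bound over $\mathcal N$, whp every cloud has size $(1+o(1))N_j$, has $\bar z=o(1)$, and satisfies (1) for all slabs. Assume this and regularity.

Let $f_1$ be the one-dimensional marginal of $f$, and put $\psi(\chi)=\chi f_1(\chi)$. This function is Lipschitz, vanishes outside $(-1,1)$, and has the sign of $\chi$ inside.

Fix $\theta\in\mathcal B(r_j)$ and a cloud of scale $r_j$. In the coordinates of the cloud, the positive side is $e\cdot z\ge\chi$, where $\|e\|=1$ and

$$\chi=-2-v\cdot y^\circ/r_j+O(\eta).$$

Implied constants in this proof depend only on $d$. A point is on the positive side after contraction exactly when its original position satisfies

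$$e\cdot z\ge\frac{\chi-s_je\cdot\bar z}{1-s_j}=\chi+s_j(\chi+o(1)).$$

Thus all sign changes in the cloud go the same way. Since $s_jN_j/\log n\to\infty$, estimate (1) shows that the number of positive points changes by $-s_jN_j(\psi(\chi)+o(1))$.

The weight $(p-\bar p)\cdot(e_k-v_ku^\circ)$ equals $y^\circ_k+O(\eta)$ on the ellipsoid. Contraction preserves $\bar p$ and changes each weight by $O(s_j\eta)$. The cloud therefore changes $D_k$ by

$$-2s_jN_j\big(y_k^\circ\,\psi(-2-v\cdot y^\circ/r_j)+O(\eta)\big).$$

Summing over the clouds, for $v_k\ne0$ the change in $\mathrm{sign}(v_k)D_k$ is

$$2K\kappa_\eta\sqrt{nr_j}\,\big(\psi(|v_k|/r_j-2)+O(\eta)\big).$$

Choose $\eta\le1/(3\sqrt d+1)$ so small that the error term is less than half the minimum of $|\psi|$ on $0.2\le|\chi|\le0.8$. Then choose $K$ so large that, on the ranges in Definition 4, the change exceeds $K_0\sqrt{nr_j}$ in absolute value. □

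We now pass from barriers that can be created to barriers that are already present.

**Proposition 2.** *Whp the sample has a barrier at some scale between $n^{-\alpha'}$ and $n^{-\alpha}$.*

*Proof.* Let $\Lambda_j$ be the product of the factors $\Lambda$ of the clouds of scale $r_j$. Prescribe a net point and memberships with cloud sizes between $N_j/2$ and $2N_j$. Then the $\Lambda_j$ are independent. Since $s_j^2N_j$ is bounded, Lemma 4 gives $\Pr(\Lambda_j<e^{-K'})\le\pi_0$, where $\pi_0\to0$ as $K'\to\infty$.

More than $M/4$ such failures have probability at most $2^M\pi_0^{M/4}$. This is $o(1/|\mathcal N|)$ for a large constant $K'$. By Lemmas 5 and 6, whp at least $M/2$ indices are therefore *usable*, meaning that $\Lambda_j\ge e^{-K'}$ and $\Psi_j$ produces a barrier at $r_j$.

Let $E$ be the event that this holds and the sample is regular, but there is no barrier at any $r_j$. Let $E_j\subseteq E$ be the part on which $j$ is usable.

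We claim that the sets $\Psi_jE_j$ are disjoint. Suppose that an outcome lies in both $\Psi_iE_i$ and $\Psi_jE_j$, with $i<j$. It has a barrier at $r_i$. On the ellipsoids of scale $r_j$ we have $a>4r_i$, whereas $|v\cdot y|+|w|\le4r_i$ for every split in $\mathcal B(r_i)$. These ellipsoids thus lie on the positive side of all such splits, and $\Psi_j$ does not change the drift on $\mathcal B(r_i)$. So the preimage in $E_j$ already had a barrier at $r_i$, a contradiction.

Consequently,

$$1\ge\sum_j\Pr(\Psi_jE_j)\ge e^{-K'}\sum_j\Pr(E_j)\ge e^{-K'}\,\frac M2\,\Pr(E),$$

and $\Pr(E)=O(1/\log n)$. □

### 3.4. Predicting the Output

The position of a run at time $T$ determines the quality of its output.

**Theorem 1.** *Fix $d\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$. Whp the following hold for all runs simultaneously.*

1. *If $\rho(\theta_T)\ge n^{-\alpha}$, the output has $\mathrm{err}\ge n^{1-\alpha-\varepsilon}$ and $\mathrm{gap}\ge n^{(1-3\alpha)/2-\varepsilon}$.*
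2. *If $\rho(\theta_T)\le n^{-\alpha}$, the output has $\mathrm{err}\le n^{1-\alpha+\varepsilon}$ and $\mathrm{gap}\le n^{(1-3\alpha)/2+\varepsilon}$.*

*Proof.* Fix $0<\alpha_1<\alpha_2<1$. Applying Proposition 2 to exponents strictly between these gives, whp, a barrier at a scale $r$ with $n^{-\alpha_2}=o(r)$ and $r=o(n^{-\alpha_1})$.

Consider a step at a time $t\ge T$ that begins or ends in the region $u\cdot u^\circ>0$, $\|v\|_\infty\le3r$. By Lemma 2(2), with $\tau$ small, it begins with $|w|\le\eta r$ and changes each $v_k$ by less than $r/10$.

A step leaving the region $\|v\|_\infty\le1.5r$ would increase some $|v_k|$ from a value in $[1.4r,1.5r]$. A step entering the region $\|v\|_\infty<2.5r$ would decrease the largest $|v_k|$ from a value in $[2.5r,2.6r]$. The barrier forbids both. By exchanging labels, the same holds around $-u^*$.

Hence no run visits both $\rho\le n^{-\alpha_2}$ and $\rho\ge n^{-\alpha_1}$ from time $T$ onwards. Apply this with one exponent equal to $\alpha$ and the other arbitrarily close to it. Lemma 3 then gives every bound except the lower bound on gap.

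That bound is Proposition 1. Indeed, by Lemmas 1 and 2(2), the suitably labelled centroids of a fixed point with $\rho\ge n^{-\alpha_2}$ are $n^{-\alpha_2}$-distant. □

## 4. Initializations of Special Interest

It remains to find how small an initialization can make $\rho(\theta_T)$. Let $\nu$ be the uniform probability on the unit sphere. Let $\mathrm{cap}(r)$ be the measure of the directions within $r$ of a given one; it is of order $r^{d-1}$. Put

$$U_b(S,r)=\{u:\rho(L^T(u,b))\le r\},$$

where $L^T$ is the $T$-th iterate and both $L$ and $\rho$ refer to $S$.

**Lemma 7.** *Fix $\alpha\in(0,1)$ and $\delta>0$. Put $r=n^{-\alpha}$, $r_0=n^{-(1+\alpha)/2}$, $\mathcal G=\mathcal G(r_0)$ and $r_b=r+r_0+\ell/(nQ(b))$. Let $S,S'\in\mathcal G$ differ in at most four points.*

1. *If $Q(b)\ge n^{\delta-1}$, then $U_b(S',r)\subseteq U_b(S,r_b)$ and $\nu(U_b(S,r_b))\le Cr_b^{d-1}$.*
2. *If $|b|\le1$, then both $U_b(S,r)$ and $U_b(S,r_b)$ have measure $(2+o(1))\,\mathrm{cap}(r)$, uniformly in $S$ and $b$.*

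*Proof.* The inclusion follows from Corollary 1 and Lemma 2(3) with equal starting splits. Let $\Gamma(u)$ be the direction of $L^T(u,b)$ on $S$. By Lemma 2(3), the preimage under $\Gamma$ of a cap of radius $r_b$ has diameter $O(r_b)$. This proves item 1.

For item 2 we find an approximate preimage of $u^*$. Start at $u=u^*$, where the error $e=u^*-\Gamma(u)$ is $o(1)$ by Lemma 2(1). Repeatedly replace $u$ by $(u+e)/\|u+e\|$. Since $e$ is orthogonal to $u^*+\Gamma(u)=2u+o(1)$, this moves $u$ by $e+o(\|e\|)$. By Lemma 2(3), the new error is at most $\|e\|/2+\ell/n$.

Doing the same for $-u^*$, we obtain nearly antipodal directions $u_\pm$ with $\|\Gamma(u_\pm)\mp u^*\|\le\ell/n$. Lemma 2(3) now gives, for all $u$,

$$\|\Gamma(u)\mp u^*\|=(1+o(1))\|u-u_\pm\|+O(\ell/n).$$

Since $r_b=(1+o(1))r$, item 2 follows. □

### 4.1. Restarting Independently of the Data

**Theorem 2.** *Fix $d\ge2$, $\beta\in(0,d-1)$ and $\varepsilon>0$, and put $\alpha=\beta/(d-1)$. Start the heuristic from $\lceil n^\beta\rceil$ pairs of distinct points of the unit ball, chosen in any way that is independent of $S$. Whp every output satisfies*

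$$\mathrm{err}\ge n^{1-\alpha-\varepsilon},\qquad\mathrm{gap}\ge n^{(1-3\alpha)/2-\varepsilon}.$$

*If the initial centroids are independent and uniform in the ball, the least err is $n^{1-\alpha+o(1)}$ and the least gap is $n^{(1-3\alpha)/2+o(1)}$.*

*Proof.* Applying one uniformly random orthogonal map to all initial pairs does not change the law of the results. We may therefore assume that each initial direction is uniform given its offset.

Let $r=n^{-\alpha'}$ with $\alpha'\in(0,1)$. By Lemma 7(2), given $S\in\mathcal G$, each run has $\rho(\theta_T)\le r$ with probability of order $r^{d-1}$. If $\alpha'>\alpha$, whp none does. If $\alpha'<\alpha$ and the starts are independent, whp at least one does. Apply Theorem 1 with $\alpha'$ close to $\alpha$. □

Thus at least $n^{d-1-o(1)}$ such restarts are needed to reach the optimum with constant probability. If each one reads all the data, they take at least $n^{d-o(1)}$ operations. Up to the $o(1)$, this is the number of all bipartitions of $S$ by a hyperplane.

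### 4.2. Restarting from All Pairs of Data Points

**Theorem 3.** *Start Lloyd's heuristic from every pair of data points. If $d\ge4$, the outputs satisfy*

$$\min\mathrm{err}=n^{\frac{d-3}{d-1}+o(1)},\qquad\min\mathrm{gap}=n^{\frac{d-7}{2(d-1)}+o(1)}.$$

*In particular, whp no output is optimal. If $d\in\{2,3\}$, then for each fixed $\varepsilon>0$, whp some output has $\mathrm{err}\le n^\varepsilon$ and $\mathrm{gap}\le n^{\varepsilon-1}$.*

*Proof.* We use the notation of Lemma 7.

*Lower bounds.* Let $d\ge4$ and $2/(d-1)<\alpha<1$. By Theorem 1, it suffices to show that whp no run from data points has $\rho(\theta_T)\le r$. Fix a small $\delta>0$ and define $B>0$ by $Q(B)=n^{\delta-1}$. We distinguish two kinds of initial splits.

*Case 1: $|b_0|\le B$.* The bisector $(u,b)$ of $(p_1,p_2)$ has $u$ uniform and independent of $b\sim N(0,1/2)$. On $[-B,B]$ the density of $b$ is at most $\ell Q(b)^2$.

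Condition on $p_3,\dots,p_n$, and choose a sample $\tilde S\in\mathcal G$ with these last points. If there is none, then $S\notin\mathcal G$. If $S\in\mathcal G$ and the run from $(p_1,p_2)$ has $\rho(\theta_T)\le r$, then $u\in U_b(\tilde S,r_b)$. By Lemma 7(1) and a union bound over pairs, the probability that $S\in\mathcal G$ and some such run exists is at most

$$Cn^2r^{d-1}+\ell\max_{|b|\le B}\big(nQ(b)\big)^{3-d}\le Cn^2r^{d-1}+\ell n^{-\delta}=o(1).$$

*Case 2: $|b_0|>B$.* Call a point *outer* if its norm exceeds $B$. The expected number of outer points is at most $\ell n^\delta$, so whp there are at most $n^{2\delta}$.

The side of $\theta_0$ away from the origin contains a nonempty set $A$ of data points, all of them outer. Hyperplanes cut off only $O(n^{2\delta d})$ such sets. The mean of $A$ has norm at least $B$; call its direction $u_A$. The mean of the other side has norm at most $\ell/\sqrt n$. By Lemma 2(1), $u_T$ is therefore within $2n^{-1/4}$ of $\pm u_A$.

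Apply one independent, uniformly random orthogonal map $O$ to all outer points. The resulting sample $S'$ has the same law as $S$. For $\delta$ small, Corollary 1 shows that whp their optimal directions are within $r_0$, up to sign.

Put $r'=\max\{r,n^{-1/4}\}$. If a run of this case on $S'$ has $\rho(\theta_T)\le r$, then $Ou_A$ is within $4r'$ of $\pm u^*(S)$ for one of the sets $A$ of $S$. Given $S$, this has probability $O(n^{2\delta d}(r')^{d-1})$, which tends to zero for $\delta$ small.

*Upper bounds.* Let $d\ge2$ and $0<\alpha<\min\{1,2/(d-1)\}$. By Theorem 1, it suffices to find, whp, a pair whose run has $\rho(\theta_T)\le2r$.

Take an independent copy of $S$. For $i<j$, obtain $S^{ij}$ from $S$ by replacing $p_i,p_j$ with their copies. Let $I_{ij}$ be the indicator of the following event:

- $S^{ij}\in\mathcal G$;
- $p_i$ and $p_j$ lie in the unit ball;
- their bisector $(u,b)$ has $u\in U_b(S^{ij},r)$.

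Put $\mu=2\gamma(\text{unit ball})^2\,\mathrm{cap}(r)$, so that $n^2\mu\ge n^\kappa$. As $S^{ij}$ is independent of $(p_i,p_j)$, Lemma 7(2) gives $\mathbb EI_{ij}=(1+o(1))\mu$.

For second moments, condition on $p_5,\dots,p_n$ and choose $\tilde S\in\mathcal G$ with these last points. If there is none, all indicators with indices at most 4 vanish. Otherwise each of them requires its direction to lie in $U_b(\tilde S,r_b)$. Hence

$$\mathbb EI_{12}I_{34}\le(1+o(1))\mu^2.$$

By Lemma 2(1), these directions lie within $2r+\ell/\sqrt n$ of $\pm u^*(\tilde S)$. Given also $p_1$ and $p_2$, the event $I_{13}=1$ thus confines $p_3$ to the part of a thin double cone inside the unit ball. Therefore

$$\mathbb EI_{12}I_{13}\le C\mu\,(r+\ell/\sqrt n)^{d-1}=o(n\mu^2).$$

The last step uses $n\mu\to\infty$ when $d=2$, and $\ell/n=o(n\mu)$ when $d\ge3$. Other overlapping pairs obey the same bound.

Chebyshev's inequality now shows that whp some $I_{ij}=1$. Whp also $S\in\mathcal G$. Lemma 7(1) then shows that the run from $(p_i,p_j)$ on $S$ has $\rho(\theta_T)\le r_b\le2r$. □

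Theorem 3 covers every rule that selects the initial centroids among the data points, even one that knows the optimum. In [3] the excess cost of the six-point example is made large by rescaling the points. Here, for $d\ge8$, it tends to infinity on data of unit variance.

### 4.3. Points on a Line ($d=1$)

**Proposition 3.** *If $d=1$, whp some pair of data points induces the optimal partition at the first assignment.*

*Proof.* By Lemmas 1 and 2, whp $b^*=o(1)$ and the optimal centroids are at a distance $D\ge1$. We use the single-point transfer of Hartigan's method (see [16]). Moving $p$ from its cluster, of size $n_1$ and mean $c$, to the other, of size $n_2$ and mean $c'$, changes the cost by

$$\frac{n_2}{n_2+1}(p-c')^2-\frac{n_1}{n_1-1}(p-c)^2\ge0.$$

Hence

$$2D|p-b^*|=(p-c')^2-(p-c)^2\ge\frac{(p-c')^2}n\ge\frac{D^2}{4n}.$$

So every data point is at distance at least $1/(8n)$ from the optimal threshold.

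Cut $[-1,1]$ into intervals of length $1/(16n)$. It suffices that each contain the midpoint of two data points. Whp the first half of the sample occupies at least $\kappa n$ of these intervals. For any interval $I$, the union of the sets $2I-p_i$ over that half then has Gaussian measure at least $\kappa$. The second half misses this union with probability at most $e^{-\kappa n}$. A union bound over $I$ completes the proof. □

| Initialization | Dimension | Least number of misplaced points | Least excess cost |
|---|---|---|---|
| All pairs of data points | $d=1$ | $0$ | $0$ |
| All pairs of data points | $d=2,3$ | at most $n^{o(1)}$ | at most $n^{-1+o(1)}$ |
| All pairs of data points | $d\ge4$ | $n^{(d-3)/(d-1)+o(1)}$ | $n^{(d-7)/(2d-2)+o(1)}$ |
| $n^\beta$ uniform pairs, $0<\beta<d-1$ | $d\ge2$ | $n^{1-\beta/(d-1)+o(1)}$ | $n^{1/2-3\beta/(2d-2)+o(1)}$ |

Table 1: The best results of restarting on $n$ standard Gaussian points, whp

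## 5. Conclusion

An optimum that no initialization at data points can reach is the typical situation for two clusters of a large standard Gaussian sample, from dimension four onwards. The loss is small compared with the optimal cost, which is of order $n$, but repetition cannot remove it. Even the best of all such runs is therefore no substitute for an exact algorithm when a benchmark optimum is wanted.

Our results are asymptotic, and the exceptional probability in Proposition 2 is bounded only by a slowly decreasing function. They do not conflict with the experiments of [3], which use at most 258 points.

We have not decided whether the exact optimum is reached in dimensions two and three. We have also treated only two clusters and one distribution. The contraction of Lemma 4 has an immediate analogue for more clusters, but our description of the runs relies on Fact 2, which would need a replacement.

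## References

[1] S. P. Lloyd, Least squares quantization in PCM, IEEE Transactions on Information Theory 28 (2) (1982) 129–137.

[2] D. Arthur, S. Vassilvitskii, k-means++: the advantages of careful seeding, in: Proceedings of SODA, 2007, pp. 1027–1035.

[3] C. Tîrnăucă, D. Gómez-Pérez, J. L. Balcázar, J. L. Montaña, Global optimality in k-means clustering, Information Sciences 439–440 (2018) 79–94.

[4] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM: Probability and Statistics 9 (2005) 323–375.

[5] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[6] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, Comptes Rendus Mathématique 334 (2002) 495–500.

[7] M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: Symposium on Computational Geometry, 1994, pp. 332–339.

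[8] P. Hansen, E. Ngai, B. K. Cheung, N. Mladenović, Analysis of global k-means, an incremental heuristic for minimum sum-of-squares clustering, Journal of Classification 22 (2) (2005) 287–310.

[9] Y. Lu, H. H. Zhou, Statistical and computational guarantees of Lloyd's algorithm and its variants, arXiv:1612.02099 (2016).

[10] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward, Relax, no need to round: integrality of clustering formulations, arXiv:1408.4045 (2014).

[11] D. Silva-Sánchez, R. R. Lederman, An observation on Lloyd's k-means algorithm in high dimensions, arXiv:2506.14952 (2025).

[12] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, T. Bendory, The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936 (2026).

[13] R. Kłopotek, M. Kłopotek, On the discrepancy between Kleinberg's clustering axioms and k-means clustering algorithm behavior, arXiv:1702.04577 (2017).

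[14] S. Chatterjee, A general method for lower bounds on fluctuations of random variables, Annals of Probability 47 (4) (2019) 2140–2171.

[15] H. Duminil-Copin, A. Hammond, Self-avoiding walk is sub-ballistic, Communications in Mathematical Physics 324 (2013) 401–423.

[16] M. Telgarsky, A. Vattani, Hartigan's method: k-means clustering without Voronoi, in: Proceedings of AISTATS, 2010, pp. 820–827.
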